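# Transferring the Contamination Factor from Rankings Alone: One Detector Fails, Two Are Slow, Three Are Parametric

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning anomaly scores into alarms requires the contamination factor, that is, the proportion of anomalies in the data. A known contamination factor can be transferred to a related unlabeled domain by matching the shapes of the score distributions. However, this requires the scores of normal examples to change linearly between domains. This paper asks whether transfer remains possible when each detector's scores undergo an unknown increasing distortion, so that only the rankings carry over. We show that the answer depends on the size of the ensemble. Suppose that examples scored low by every detector are normal, and that their scores have an $s$-smooth density with pairwise dependence, where $s>2$. If the smaller dataset has $\nu$ examples, the minimax error has order $1$ with one detector, $(\log\nu/\nu)^{(s-1)/(2s+1)}$ with two, and $\nu^{-1/2}$ with three or more. All bounds match up to constants, including the logarithm. The optimal method for two detectors counts the points on Pareto fronts of random subsamples.

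## Introduction

An unsupervised anomaly detector orders examples from least to most suspicious. The *contamination factor* tells the user where to cut this list. Because labeling is costly, Perini, Vercruyssen, and Davis (2022) proposed TRADE, which transfers this quantity from a source domain to a related target domain. TRADE truncates the target scores at a threshold $\lambda$, rescales them linearly, and selects the $\lambda$ whose *$\lambda$cut distribution* best matches the normal source scores. It does so separately for each member of an ensemble and averages the estimates.

However, the numerical scale of a score is largely a convention, and retraining a detector on a new machine or store need not change it linearly. An increasing distortion preserves the ranking, yet it can give the score distribution any shape. It therefore erases everything that each member of TRADE's ensemble uses. What survives is *how the members agree with one another*. This raises a natural question: can the contamination factor be transferred from the rankings alone, and at what cost?

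This paper determines that cost and proposes RACT (*rank-based contamination transfer*), which attains it. First, one ranking is useless. Second, two dependent rankings suffice, but only at a nonparametric rate. Third, three rankings give the parametric rate, so that the unknown distortions cost only a constant factor. The gap between two and three has a geometric cause. Among the lowest scores, the dependence between two detectors is a multiple of the product $xy$. Stretching one axis and shrinking the other preserves this product, and such a distortion can hide a small change in contamination. No nontrivial stretch preserves all of $xy$, $xz$ and $yz$.

## Related Work

One line of research estimates proportions of anomalies. For TRADE, Perini, Vercruyssen, and Davis (2022) study asymptotic unbiasedness under linear rescaling and give no rate. Perini, Bürkner, and Klami (2023) fit a Bayesian mixture to the joint scores of an ensemble. In mixture proportion estimation (Blanchard, Lee, and Scott 2010), a region containing only one class yields the rate $\nu^{-1/2}$ (Scott 2015; Garg et al. 2021). We borrow this pure-region condition. Those results, however, need the reference distribution to be identical in both samples. Zhang et al. (2013) allow location-scale changes, given a labeled source. Other approaches assume a Gaussian copula mixture (Li et al. 2011) or conditionally independent coordinates (Hall and Zhou 2003). We allow arbitrary increasing changes, model neither class parametrically, and use the dependence as the signal.

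Another line studies dependence under truncation. Copulas of truncated vectors appear in Juri and Wüthrich (2002) and Hofert (2021), who shows that a truncated Archimedean copula depends on the truncation point only through the retained mass. We also use the local dependence function of Holland and Wang (1987) and its analogue for distribution functions (Dabrowska 1988). The size of a random Pareto front goes back to Barndorff-Nielsen and Sobel (1966). To our knowledge, neither rank-only transfer nor its minimax rates have been studied.

## Preliminaries

An ensemble of $d$ detectors maps each example to a vector of $d$ scores. We observe independent i.i.d. samples of $n$ source vectors and $m$ target vectors, and set $\nu=\min(n,m)$. In domain $D\in\{S,T\}$, the contamination factor is $\gamma^D\le\bar\gamma$, where $\bar\gamma\in(0,1)$. We write $w^D=1-\gamma^D$ and $w_0=1-\bar\gamma$.

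Vectors are compared coordinatewise. We write $[0,v]=\{z:0\le z\le v\}$, $\mathbf 1=(1,\dots,1)$ and $Q=[0,\mathbf 1]$, and $\mathbf e_j$ is the $j$th unit vector. Fix $s>2$ and let $r=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest among the sup norms of the partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. A number $B\ge1$ quantifies the assumptions below. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d,s,B,\bar\gamma$.

## Transferring the Contamination Factor by Rank Agreement

We consider this problem:

**Given:** the $d$ rankings of an unlabeled source dataset, its contamination factor $\gamma^S$, and the $d$ rankings of an unlabeled target dataset;

**Estimate:** the target contamination factor $\gamma^T$.

To see why this is possible, let $p$ be the joint density of two scores. The quantity $(\partial_1\partial_2\log p)/p$ is invariant under smooth increasing changes of each score, because its numerator and denominator acquire the same Jacobian. Multiplying $p$ by $w$ divides it by $w$. Hence its values at the lowest scores of the two domains reveal $w^S/w^T$. Estimating this second derivative directly has the rate $\nu^{-(s-2)/(2s+2)}$ (Stone 1980). RACT does better by comparing statistics whose biases cancel between the domains.

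### Finding a Box of Normal Examples

Let $\alpha=w_0/(2B)$ and $\beta=\alpha/(2B)$. For $\tau\in(0,1]$, the *$\tau$-corner* of a dataset is the vector of empirical $\alpha\tau$-quantiles of its $d$ scores. RACT computes corners on one half of each dataset and everything else on the other half. In describing and analyzing RACT, $n$ and $m$ denote the sizes of these second halves, which only affects constants.

### Matching Pareto Fronts for Two Detectors

The *Pareto front* of a set of score vectors consists of those with no other vector below them.

**Definition 1.** Let $Z_1,\dots,Z_m$ be score vectors and let $n_i=|\{l\ne i:Z_l\le Z_i\}|$. For a corner $b$ and $0<k<m$, the *front size* is
$$\hat M(k):=\frac km\sum_{i:\,Z_i\le b}\Big(1-\frac km\Big)^{n_i}.$$

**Proposition 1.** *Retain each example independently with probability $k/m$. Given the data, $\hat M(k)$ is the expected number of points below $b$ on the Pareto front of the retained examples.*

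*Proof.* Example $i$ is on the front exactly when it is retained and the $n_i$ examples below it are not. $\square$

The corners in the two domains need not correspond to each other. RACT removes their influence by Richardson extrapolation. Define
$$\mathcal Rg(k):=\sum_{j=0}^{r+1}c_j\,g(2^jk),\qquad\text{where}\quad\sum_{j=0}^{r+1}c_jX^j=\prod_{i=0}^r(2^iX-1).$$
This operator annihilates $1,k^{-1},\dots,k^{-r}$. In each domain, RACT takes $b$ to be the $1$-corner and computes $\hat W^D=\mathcal R(\hat M^D-\log)$. It then finds the target subsample size that imitates a source subsample of size $K=(\nu/\log\nu)^{1/(2s+1)}$:
$$\hat u:=w_0+\int_{w_0}^{1/w_0}\mathbb 1\big\{|\hat W^T(uK)|>|\hat W^S(K)|\big\}\,du,\qquad\hat\gamma^T:=1-\frac{w^S}{\hat u}.\tag{1}$$
The integral inverts a noisy monotone curve by rearrangement, as in Dette, Neumeyer, and Pilz (2006).

### Matching Cut Copulas for Three or More Detectors

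The truncated copula is the rank analogue of the $\lambda$cut distribution.

**Definition 2.** Let $H$ be the distribution function of a finite measure, with $H(v)>0$. Let $G=H/H(v)$ on $[0,v]$, with margins $G_j$ and quantile functions $G_j^{-1}$. The *$v$cut copula* is
$$H^v(u):=G\big(G_1^{-1}(u_1),\dots,G_d^{-1}(u_d)\big),\qquad u\in(0,1]^d.$$

Let $\hat H_S,\hat H_T$ be the empirical distribution functions. Let $a$ be the source $\beta$-corner, $b$ the target $1$-corner, and $\delta=w_0\beta^{2d}/(2B)$. RACT computes
$$\hat v\in\operatorname*{arg\,min}_{v\le b,\ \hat H_T(v)\ge\delta}\big\|\hat H_T^{\,v}-\hat H_S^{\,a}\big\|_\infty,\qquad\hat\gamma^T:=1-w^S\,\frac{\hat H_T(\hat v)}{\hat H_S(a)}.\tag{2}$$
Both (1) and (2) depend only on the ranks within each dataset. We clip the estimates to $[0,1]$ and set them to $0$ when undefined.

## Theoretical Convergence Analysis

Theorem 2 shows that RACT is minimax optimal under three assumptions.

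**Assumption 1.** Normal scores agree across domains up to increasing distortions. Formally, a score vector in domain $D$ is $\phi^D(Z)=(\phi^D_1(Z^{(1)}),\dots,\phi^D_d(Z^{(d)}))$, where the $\phi_j^D$ are unknown, continuous and strictly increasing, and
$$Z\sim P^D=(1-\gamma^D)N+\gamma^DA^D.$$
The normal law $N$ and the anomaly laws $A^S,A^T$ are unknown distributions on $[0,\infty)^d$ with continuous margins.

**Assumption 2.** Examples scored low by *all* detectors are normal, and no score piles up at its minimum. Formally, $A^D(Q)=0$ and $P^D(Z^{(j)}\le t)\le Bt$ for all $j$ and $t>0$. For $d\geq2$, anomalies may thus appear anywhere in any single ranking.

**Assumption 3.** The low normal scores are smooth and pairwise dependent. Formally, $N$ has a density $f$ on $Q$ with $f\ge1/B$ and $\|f\|_{C^s}\le B$, and $\ell_{ij}:=\partial_i\partial_j\log f(0)$ satisfies $|\ell_{ij}|\ge1/B$ for all $i\ne j$.

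Let $\mathcal E_d(n,m)=\inf\sup\mathbb E|\hat\gamma^T-\gamma^T|$. The supremum is over all instances satisfying these assumptions. The infimum is over all estimators that see $\gamma^S$ and the raw scores.

**Theorem 2.** *There is $B_0(d)$ such that, for $B\ge B_0(d)$ and all sufficiently large $\nu$,*
$$\mathcal E_d(n,m)\asymp\begin{cases}1&d=1,\\[2pt](\log\nu/\nu)^{\frac{s-1}{2s+1}}&d=2,\\[2pt]\nu^{-1/2}&d\ge3.\end{cases}$$
*RACT attains the upper bounds for $d\geq2$. When $m\le n$, the lower bounds hold even if $N$ is revealed to the estimator.*

*Proof.* We use Theorems 3–8, which are proved in the Appendix. Because RACT uses only ranks, we analyze it on the scale of $Z$. Let $F(z)=\int_{[0,z]}f$, so that $P^D([0,z])=w^DF(z)$ for $z\in Q$.

*Corners.* The assumptions give $P^D(Z^{(j)}\le\tau)\ge2\alpha\tau$ and $P^D(Z^{(j)}\le\beta\tau)\le\alpha\tau/2$. By Hoeffding's inequality, for $\tau\in\{\beta,1\}$ the $\tau$-corners lie in $[\beta\tau,\tau]^d$ except with probability $Ce^{-c\nu}$. As the error is at most $1$, we may condition on such corners.

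*Upper bound for $d=2$.* Define
$$M_b(k):=k\int_{[0,b]}e^{-kF}f\,dz.$$
By Theorem 5, $\hat M^D(k)$ estimates $M_b(w^Dk)$ with mean squared error $O(k\log k/\nu)$. By Theorems 3 and 4, $\mathcal R(M_b-\log)(k)=W(k)+O(k^{-s})$, where $W$ depends on $f$ but not on $b$ or on the domain. Since $\mathcal R$ annihilates the constant $\log w^D$, for $k\in[w_0K,K/w_0]$ we get
$$\mathbb E\big(\hat W^D(k)-W(w^Dk)\big)^2\le C\Big(K^{-2s}+\frac{K\log K}{\nu}\Big)\le CK^{-2s}.$$
Let $u^*=w^S/w^T\in[w_0,1/w_0]$. By Theorem 4, the difference $|W(w^TuK)|-|W(w^SK)|$ has the sign of $u^*-u$ and magnitude at least $c|u-u^*|/K$. By Markov's inequality, the indicator in (1) differs from $\mathbb 1\{u<u^*\}$ with probability at most $CK^{2-2s}/(u-u^*)^2$. Hence
$$\mathbb E|\hat u-u^*|\le\int_{\mathbb R}\min\{1,CK^{2-2s}t^{-2}\}\,dt\le CK^{1-s}.$$
As $\hat u,u^*\ge w_0$, the same bound holds for $\mathbb E|\hat\gamma^T-\gamma^T|$.

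*Upper bound for $d\ge3$.* Let $e=\max_D\sup_Q|\hat H_D-w^DF|$. Kiefer's (1961) inequality gives $\mathbb P(e>t)\le C\exp(-\nu t^2)$. Thus $\mathbb Ee\le C\nu^{-1/2}$, and we may restrict attention to the event $e\le\delta/2$.

We have $a\le b$ and $w^DF(a)\ge2\delta$. Therefore $\hat H_D(a)\ge\delta$ in both domains, and $a$ is feasible in (2). Every feasible $v$ has $F(v)\ge\delta/2$, so it lies in $[\delta/(2B),1]^d$.

Suppose $v\in Q$ and $\hat H_D(v)\ge\delta$. Let $\hat G$ and $G$ be the normalizations of $\hat H_D$ and $F$ on $[0,v]$. Then $\|\hat G-G\|_\infty\le2e/\delta$. For $z_j=\hat G_j^{-1}(u_j)$ we have $\hat G_j(z_j-)\le u_j\le\hat G_j(z_j)$, and so $|G_j(z_j)-u_j|\le2e/\delta$. Copulas are $1$-Lipschitz in each argument, so $\|\hat H_D^{\,v}-F^v\|_\infty\le2(d+1)e/\delta$.

Comparing $\hat v$ with the feasible point $a$ now gives $\|F^{\hat v}-F^a\|_\infty\le Ce$. Theorem 6 yields $|\hat v-a|\le Ce$. Therefore $\hat H_T(\hat v)/\hat H_S(a)=w^T/w^S+O(e)$, and we take expectations.

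*Lower bounds.* We apply Theorem 7, in its notation. For $d=1$, take $f=f_0$, which is constant, together with $\lambda_1=1+\varepsilon_0$ and $\rho=1/\lambda_1$. For $d\ge3$, take $f=f_0$, all $\lambda_j=1$, and $\rho=1+\nu^{-1/2}$. For $d=2$, use the construction in Theorem 8. $\square$

## Discussion and Conclusion

The agreement among detectors is enough to transfer the contamination factor, even when every marginal score distribution is uninformative. For $s=3$, estimating the local dependence directly has exponent $1/8$. Matching Pareto fronts raises the exponent to $2/7$, and a third detector raises it to $1/2$. No finite amount of smoothness replaces that third detector.

**Benefits and limitations.** RACT needs no comparable score scales and no relation between the source and target anomalies. Some dependence is indispensable: the argument of Theorem 7 with a constant $f$ shows that transfer can be impossible with any number of independent detectors. Our assumptions do not contain TRADE's, because we require smoothness and dependence in exchange for dropping linearity. They also exclude dependence that is singular at the lowest scores, such as a Gaussian copula. Treating the scores as i.i.d. presumes that the detectors were fitted on separate data. Finally, RACT uses $s$, $B$ and $\bar\gamma$, its constants may be large, and we report no experiments.

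## Appendix

Theorems 3–6 are stated under Assumptions 1–3.

### Pareto Fronts

In this subsection $d=2$, $z=(x,y)$ and $b\in[\beta,1]^2$.

**Theorem 3.** *For $k\ge1$, $|\mathcal RM_b(k)-\mathcal RM_{\mathbf 1}(k)|\le Ck^{-s}$.*

*Proof.* The set $Q\setminus[0,b]$ is the union of $[0,1]\times(b_2,1]$ and $(b_1,1]\times[0,b_2]$. On the first piece, fix $y\ge\beta$ and substitute $t=F(x,y)$. As a function of $x$, the derivative $\partial_1F=\int_0^yf(x,v)\,dv$ is at least $\beta/B$ and has bounded $C^s$ norm. Hence $g_y(t)=(f/\partial_1F)(x(t),y)$ has bounded $C^s$ norm on $[0,F(1,y)]$, an interval of length at least $c$. Taylor's theorem gives
$$k\int_0^1e^{-kF}f\,dx=k\int_0^{F(1,y)}e^{-kt}g_y(t)\,dt=\sum_{i=0}^rg_y^{(i)}(0)\,k^{-i}+O(k^{-s}).$$
The operator $\mathcal R$ removes the sum, and we integrate over $y$. On the second piece, exchange $x$ and $y$ and use $F(x,b_2)\ge\beta^2/B$. $\square$

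**Theorem 4.** *There is a $C^1$ function $W$, determined by $f$, such that for all $k\ge C$,*
$$|\mathcal R(M_{\mathbf 1}-\log)(k)-W(k)|\le Ce^{-ck},\qquad W(k)\neq0,\qquad\frac{d}{dk}|W(k)|\le-\frac{c}{k^2}.$$

*Proof.* **Step 1: an identity.** Write $F=xy\bar f$, where $\bar f(x,y)=\int_Qf(xu,yv)\,du\,dv$. The function
$$\mu:=\partial_1\partial_2\log F=\partial_1\partial_2\log\bar f$$
has bounded $\epsilon$-Hölder norm on $Q$, where $\epsilon=\min(1,s-2)$, and $\mu(0)=\ell_{12}/4$.

Let $\Phi(t)=\int_0^{kt}(1-e^{-u})\,du/u$. Then $(t\Phi')'=ke^{-kt}$ and $t^2\Phi''=(1+kt)e^{-kt}-1$. Using $\partial_1F\,\partial_2F=fF-\mu F^2$, we obtain
$$ke^{-kF}f=\partial_1\partial_2\big[\Phi(F)\big]+\big((1+kF)e^{-kF}-1\big)\mu.$$
The first term on the right integrates over $Q$ to $\Phi(F(\mathbf 1))=\log k+\text{const}+O(e^{-ck})$. The first claim follows with
$$W(k):=\int_Q\omega(kF)\,\mu\,dz,\qquad\omega:=\mathcal R\big[t\mapsto(1+t)e^{-t}\big].$$

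**Step 2: the image of $\mu\,dz$ under $F$.** Let $\theta=\ell_{12}/(4f(0))$, so that $|\theta|\ge1/(4B^2)$. We claim that this signed measure has a density
$$\sigma(t)=\theta\log(1/t)+c_f+O(t^{\epsilon/2})\quad\text{for all }t>0,\qquad|c_f|\le C.\tag{3}$$
For $t\ge F(\mathbf 1)\ge1/B$ we have $\sigma=0$, and the claim is immediate. For smaller $t$, consider the triangle $x\le y$. Let $g(x,y)=\mu(x,y)/\int_0^1f(x,yv)\,dv$, which is $\epsilon$-Hölder with $g(0)=\theta$. Substituting $t=F(x,y)$ for fixed $y$, the triangle contributes
$$\int_{y_t}^1g\big(x(t,y),y\big)\frac{dy}y,\qquad\text{where }F(y_t,y_t)=t.$$
Here $y_t\asymp\sqrt t$ and $x(t,y)\le Bt/y$, so replacing $x(t,y)$ by $0$ costs $O(t^{\epsilon/2})$. What remains equals
$$\theta\log(1/y_t)+\int_0^1\frac{g(0,y)-\theta}{y}\,dy+O(t^{\epsilon/2}).$$
Moreover, $\log(1/y_t)=\frac12\log(1/t)+\frac12\log f(0)+O(\sqrt t)$. Adding the other triangle proves (3).

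**Step 3: asymptotics.** Suppose $|\varphi(t)|\le Ce^{-t/2}$ and $\int_0^\infty\varphi=0$. Then (3) gives
$$k\int_Q\varphi(kF)\,\mu\,dz=\int_0^\infty\varphi(t)\,\sigma(t/k)\,dt=\theta I(\varphi)+O(k^{-\epsilon/2}),$$
where $I(\varphi)=\int_0^\infty\varphi(t)\log(1/t)\,dt$. The Mellin transform
$$\int_0^\infty t^{\zeta-1}\omega(t)\,dt=\big(\Gamma(\zeta)+\Gamma(\zeta+1)\big)\prod_{i=0}^r(2^{i-\zeta}-1)$$
has a simple zero at $\zeta=1$. Hence $\int\omega=0$ and $I(\omega)\ne0$. Integration by parts gives $\int t\omega'=0$ and $I(t\omega')=-I(\omega)$. Taking $\varphi=\omega$ and $\varphi=t\omega'$ yields
$$kW(k)=\theta I(\omega)+O(k^{-\epsilon/2}),\qquad k^2W'(k)=-\theta I(\omega)+O(k^{-\epsilon/2}).$$
The remaining claims follow. $\square$

**Theorem 5.** *For $m\ge6$ examples from $P^D$, $w=w^D$ and $2\le k<m$,*
$$\mathbb E\big(\hat M(k)-M_b(wk)\big)^2\le C\,\frac{k\log k}{m}.$$

*Proof.* Let $p=k/m$. Then $\mathbb E\hat M(k)=wk\int_{[0,b]}(1-pwF)^{m-1}f\,dz$. Since $|(1-t/m)^{m-1}-e^{-t}|\le C/m$ on $[0,m]$, the bias is at most $Ck/m$.

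For the variance, let $\hat M'$ be the statistic with the first example deleted and $p$ unchanged. By symmetry, the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) gives $\operatorname{Var}\hat M\le m\,\mathbb E(\hat M-\hat M')^2$. By Proposition 1, $\hat M-\hat M'=p\,\mathbb E[\Delta\mid\text{data}]$. Here $\Delta$ is the change in the number of front points below $b$ when $Z_1$ is added to the other retained examples. Thus $\operatorname{Var}\hat M\le mp^2\,\mathbb E\Delta^2$.

If $Z_1\not\le b$, then $\Delta=0$. Otherwise, condition on $Z_1=(x,y)$. We have $|\Delta|\le U+V$, where $U$ indicates that no other retained example lies below $Z_1$, and $V$ counts the old front points between $Z_1$ and $b$. Put $c_1=w_0/(4B)$ and
$$J:=Bk\int_x^\infty\!\!\int_y^\infty e^{-c_1kuv}\,dv\,du=\frac B{c_1}\int_{c_1kxy}^\infty\frac{e^{-t}}t\,dt.$$
Given $z,z'\in Q$, the probability that none of $m-3$ further examples is both retained and below $z$ or $z'$ is at most
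$$\big(1-pw\max\{F(z),F(z')\}\big)^{m-3}\le e^{-c_1k(z_1z_2+z_1'z_2')}.$$
Summing over single examples and over pairs gives $\mathbb EU\le e^{-c_1kxy}$, $\mathbb EV\le J$ and $\mathbb EV(V-1)\le J^2$. Hence $\mathbb E[\Delta^2\mid Z_1]\le\Lambda(kxy)$, for a fixed function $\Lambda$ that is $O(\log^2t)$ at $0$ and decays exponentially. Finally,
$$\mathbb E\Delta^2\le B\int_0^1\Lambda(kt)\log(1/t)\,dt\le C\,\frac{\log k}k.\qquad\square$$

### Stability of Cut Copulas

**Theorem 6.** *Let $d\ge3$. For all $a,v\in[\delta/(2B),1]^d$, we have $|v-a|\le C\|F^v-F^a\|_\infty$.*

*Proof.* Write $(t,v_{-j})$ for $v$ with its $j$th entry replaced by $t$. Define increasing bijections $\psi_j:[0,a_j]\to[0,v_j]$ by
$$F(\psi_j(t),v_{-j})=\rho\,F(t,a_{-j}),\qquad\rho=F(v)/F(a).\tag{4}$$
The first derivatives of $F$ are $C^2$, and $\partial_jF\ge c$ at the points in (4). So the $\psi_j$ are $C^3$ diffeomorphisms. With $\psi=(\psi_1,\dots,\psi_d)$, Definition 2 gives
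$$\sup_{z\le a}|F(\psi(z))-\rho F(z)|=F(v)\,\|F^v-F^a\|_\infty.\tag{5}$$

**Step 1: exact matches.** Suppose $F^v=F^a$. Differentiating $F\circ\psi=\rho F$ once in each coordinate gives
$$f(\psi(z))\prod_j\psi_j'(z_j)=\rho f(z).$$
Take logarithms and apply $\partial_i\partial_j$ at $0$. Since $\ell_{ij}\ne0$, we get $\psi_i'(0)\psi_j'(0)=1$ for all $i\ne j$. As $d\ge3$, this forces every $\psi_j'(0)=1$, and then $\rho=1$. On the $j$th axis the identity becomes $f(\psi_j(t)\mathbf e_j)\psi_j'(t)=f(t\mathbf e_j)$. Integrating gives $\psi_j(t)=t$, so $v=a$.

**Step 2: compactness.** Suppose the theorem fails. Then there are $f_l$ and $a_l\ne v_l$ for which (5) is $o(h_l)$, where $h_l=|v_l-a_l|$. By the Arzelà–Ascoli theorem, along a subsequence $f_l\to f$ in $C^2(Q)$, $a_l\to a$, $v_l\to v$, and $(v_l-a_l)/h_l\to\zeta$ with $|\zeta|=1$. The limit $f$ satisfies Assumption 3, and $F^v=F^a$ by continuity. Step 1 gives $v=a$, so $h_l\to0$.

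**Step 3: linearization.** We have $(\rho_l-1)/h_l\to\kappa:=\zeta\cdot\nabla F(a)/F(a)$. For $t<a_j$, the mean value theorem applied to (4) gives
$$\frac{\psi_{l,j}(t)-t}{h_l}\to\xi_j(t):=\frac{\kappa F-\sum_{i\ne j}\zeta_i\,\partial_iF}{\partial_jF}(t,a_{-j}).$$
This formula defines a $C^2$ function on $[0,a_j]$ with $\xi_j(0)=0$ and $\xi_j(a_j)=\zeta_j$. Dividing (5) by $h_l$ and passing to the limit yields $\sum_j\xi_j(z_j)\partial_jF=\kappa F$ on $[0,a]$. Apply $\partial_1\cdots\partial_d$ in the sense of distributions to get $\sum_j\partial_j(\xi_jf)=\kappa f$. Both sides are continuous, so
$$\sum_j\xi_j'(z_j)+\sum_j\xi_j(z_j)\,\partial_j\log f(z)=\kappa\qquad\text{on }[0,a].\tag{6}$$
For $i\ne j$, add (6) at $t\mathbf e_i+t\mathbf e_j$ and at $0$, and subtract it at $t\mathbf e_i$ and at $t\mathbf e_j$. Dividing by $t^2$ and letting $t\to0$ gives
$$\big(\xi_i'(0)+\xi_j'(0)\big)\ell_{ij}=0.$$
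As $d\ge3$, every $\xi_j'(0)$ vanishes, and (6) at $0$ gives $\kappa=0$. On the $j$th axis, (6) now says that $\xi_j(t)f(t\mathbf e_j)$ is constant, hence zero. Thus $\zeta_j=\xi_j(a_j)=0$ for every $j$, contradicting $|\zeta|=1$. $\square$

### Lower Bounds

Let $f_0(z)=\kappa_d\big(1+\sum_{i<j}z_iz_j\big)$. Call $f:3Q\to\mathbb R$ *admissible* if $\|f-f_0\|_{C^s(3Q)}\le\kappa_d/10$. Fix $\kappa_d>0$ so small that every admissible $f$ has $f\le1$ and $\int_{3Q}f\le1/2$. Admissible functions also satisfy $f\ge\kappa_d/2$ and $\ell_{ij}\ge1/2$.

**Theorem 7.** *There is $\varepsilon_0=\varepsilon_0(d,\bar\gamma)\in(0,1/10]$ with the following property. Let $f$ be admissible and $\psi(z)=(\lambda_1z_1,\dots,\lambda_dz_d)$. Suppose that $|\lambda_j-1|\le\varepsilon_0$ for all $j$, that $|\rho-1|\le\varepsilon_0$, and that*
$$\nu\,\big\|\rho\,\lambda_1\cdots\lambda_d\,(f\circ\psi)-f\big\|^2_{L^2(2Q)}\le1.\tag{7}$$
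*Then $\mathcal E_d(n,m)\ge c|\rho-1|$ for $B\ge B_0(d)$. If $m\le n$, this holds even with $N$ known.*

*Proof.* Let $N_\rho$ have density $\rho f$ on $3Q$, with its remaining mass uniform on $[3,4]^d$. Let $w=1-\bar\gamma/2$. We build two instances, both with $w^S=w$:

| Instance | $N$ | $w^T$ | $\phi^S$ | $\phi^T$ |
|---|---|---|---|---|
| 0 | $N_1$ | $w$ | id | id |
| 1, if $m\le n$ | $N_1$ | $\rho w$ | id | $\psi^{-1}$ |
| 1, if $n<m$ | $N_\rho$ | $w/\rho$ | $\psi^{-1}$ | id |

Fix a domain. Let $p_i$ be the density of its observed normal scores in instance $i$, multiplied by their weight. In the domain where $\psi^{-1}$ is used, which has $\nu$ examples, $p_1-p_0$ equals $w$ times the function in (7) on $2Q$. In the other domain, $p_1=p_0$ on $2Q$. In both, the $p_i$ are bounded, supported in $5Q$, and satisfy $\|p_1-p_0\|_{L^1}\le C\varepsilon_0$. Choose $\varepsilon_0$ so that this is at most $\bar\gamma/8$ and all weights lie in $[1-\bar\gamma,1-\bar\gamma/4]$.

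Define a probability density $t_i$ equal to $p_i$ on $2Q$, to $\max(p_0,p_1)$ on $5Q\setminus2Q$, and to a constant $\pi_i$ on $[5,6]^d$. Then $\pi_i\ge\bar\gamma/8$ and $|\pi_1-\pi_0|\le\|p_1-p_0\|_{L^1(2Q)}$. Let the observed anomalies have density proportional to $t_i-p_i\ge0$, so that the observed scores have density $t_i$.

The anomalies avoid $2Q\supseteq Q\cup\psi^{-1}(Q)$. The laws $P^D$ are supported in $7Q$, with densities bounded in terms of $d$. Hence Assumptions 1–3 hold for $B\ge B_0(d)$. Moreover,
$$KL(t_1\,\|\,t_0)\le\int\frac{(t_1-t_0)^2}{t_0}\le C\|p_1-p_0\|_{L^2(2Q)}^2.$$
By (7), the laws of the full data in the two instances have KL divergence at most $C$. Every test between them therefore errs with probability at least $e^{-C}/4$ under one of them (Tsybakov 2009, Theorem 2.2). Their values of $\gamma^T$ differ by at least $c|\rho-1|$, which proves the bound. $\square$

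**Theorem 8.** *For $d=2$ and large $\nu$, the hypotheses of Theorem 7 can be met with $|\rho-1|\asymp(\log\nu/\nu)^{(s-1)/(2s+1)}$.*

*Proof.* Let $h=(\log\nu/\nu)^{1/(2s+1)}$, $L=\lfloor\log_2(1/h)\rfloor$ and $\eta=c_0h^{s-1}$, where $c_0\le1$ is chosen below. Then $\eta L\to0$. With $\lambda=1+\varepsilon_0$, set
$$\psi(x,y)=(\lambda x,\lambda^{\eta-1}y),\qquad\rho=\lambda^{-\eta}.$$
Thus $\rho\lambda_1\lambda_2=1$ and $|\rho-1|\asymp\eta$, and we need an admissible $f$ that is almost invariant under $\psi$. The function $x^{1-\eta}y$ is exactly invariant but not smooth. We smooth it in $L$ different ways and average them.

**Step 1: construction.** Fix a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(t)=t$ for $t\ge1$. Let $\chi_q(t)=q\chi(t/q)\asymp t+q$. For $q\in[h,1]$, define on $3Q$
$$Y=\chi_q(y)^{1/(1-\eta)},\qquad V=\chi_h(xY)/Y,\qquad u_q=xy\,V^{-\eta}.$$
Then $Y\asymp y+q$ and $V\asymp x+h/(y+q)$. In particular, $|\log V|\le CL$ and $V^{-\eta}\asymp1$. Put
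$$u=\frac1L\sum_{l=1}^Lu_{2^{-l}},\qquad f=\kappa_2(1+u).$$

**Step 2: smoothness.** We have $\log V=\log h+\log\chi(xY/h)-\log Y$. For $j\ge1$,
$$|(\log\chi)^{(j)}(t)|\le C(1+t)^{-j},\qquad|\partial_y^j\log Y|\le C(y+q)^{-j}.$$
Since $Y\le C$ and $q\ge h$, the chain rule gives
$$|\partial_x^i\partial_y^j\log V|\le C(x+h)^{-i}(y+h)^{-j}\qquad\text{for }1\le i+j\le r+1.$$
The derivatives of $V^{-\eta}-1$ obey the same bounds multiplied by $\eta$, and $|V^{-\eta}-1|\le C\eta L$. By Leibniz's rule, the derivatives of $u_q-xy$ of order $k\le r+1$ are at most $C\eta(L+h^{1-k})$. Because $r\ge2$, the term $L$ is negligible at orders $r$ and $r+1$. Interpolating between these two orders gives
$$\|u_q-xy\|_{C^s(3Q)}\le C\eta h^{1-s}=Cc_0.$$
So $f$ is admissible for small $c_0$.

**Step 3: near invariance.** Where $xY\ge h$, we have $u_q=x^{1-\eta}y$. Where $y\ge q$, we have $u_q=t\chi_h(t)^{-\eta}$ with $t=xy^{1/(1-\eta)}$. Both expressions are invariant under $\psi$. Since $Y\ge cq$, there is a constant $C_1$ such that, on $2Q$, $u_q\circ\psi=u_q$ outside
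$$R_q=[0,C_1h/q]\times[0,2q].$$
Inside $R_q$, the relation $V\circ\psi\asymp V$ gives $|u_q\circ\psi-u_q|\le C\eta xy$.

A point with $xy>2C_1h$ lies in no $R_q$. Any other point with $xy>0$ lies in at most $1+\log_2\big(2C_1h/(xy)\big)$ of the rectangles $R_{2^{-l}}$. Therefore
$$|u\circ\psi-u|\le\frac{C\eta h}{L}\,\mathbb 1\{xy\le2C_1h\}.$$
The set $\{xy\le2C_1h\}\cap2Q$ has area $O(hL)$. Hence
$$\nu\,\|f\circ\psi-f\|_{L^2(2Q)}^2\le C\nu\,\frac{\eta^2h^3}{L}=Cc_0^2\,\frac{\log\nu}{L}.$$
As $L\asymp\log\nu$, a small $c_0$ gives (7). $\square$
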